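# Straight-Through Training with a Growing Margin and its Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with binary weights and activations are trained with the straight-through estimator (STE), which accumulates surrogate gradients in latent weights and deploys their signs. How much data this needs is unclear even in the standard two-layer teacher–student model. There, the best guarantee for reaching the $d$ teacher weights uses $O(d^4)$ samples, while the information bound is of order $d$. We show that a polynomial gap is real, and that one extra term in the update closes it. Under label noise, full-batch STE keeps its long-run average number of wrong weights below one half at sample size $\Theta(d^3)$. Without noise, one-pass STE with a constant step size learns a single neuron after $d^{5/2}$ samples, up to logarithmic factors. We then add a margin that grows with time. The resulting method recovers the teacher exactly and permanently from the optimal $O(d)$ noiseless samples, in full batch or in one pass, and from $O(d\log d)$ noisy samples. On a noisy stream, the law of the iterated logarithm gives the exact growth rate at which weight oscillation stops.

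## 1. Introduction

Binary weights and activations reduce the memory and energy that a neural network consumes. They also make the training loss piecewise constant. The usual remedy is the straight-through estimator (Bengio et al., 2013; Courbariaux et al., 2015), which differentiates a surrogate activation and accumulates the result in real-valued latent weights.

The standard model for studying this heuristic (Yin et al., 2019; Long et al., 2023; Jeong et al., 2025) is the two-layer network
$$
f(w;Z)=\sum_{i=1}^m v_i\,\chi(z_i^\top w),\qquad \chi(a)=\mathbb 1\{a>0\},\qquad w\in\{\pm1\}^d .
$$
Here $z_1,\dots,z_m$ are the rows of a Gaussian input $Z$, and the second layer $v$ is known, with $\|v\|_2=1$. The labels are $y=f(w^*;Z)+\sigma\xi$ for an unknown teacher $w^*\in\{\pm1\}^d$. The surrogate gradient of the squared loss is
$$
G(w;Z,y)=c_\phi\sqrt d\,\{f(w;Z)-y\}\sum_{i=1}^m v_i\,\phi(z_i^\top w)\,z_i .
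$$
We allow the identity surrogate ($\phi\equiv1$, $c_\phi=\sqrt{\pi/2}$) and the ReLU surrogate ($\phi=\chi$, $c_\phi=\sqrt{2\pi}$). The factor $c_\phi\sqrt d$ only rescales the step size. If $G_t$ is the surrogate gradient computed from the data used at step $t$, the algorithm is
$$
x_{t+1}=x_t-\eta_tG_t(w_t),\qquad w_t=\operatorname{sgn}(x_t). \tag{STE}
$$

Jeong et al. (2025) gave the first finite-sample analysis of (STE) in this model, for full-batch training with the ReLU surrogate. They show that $O(d^2)$ samples suffice for the sign of the averaged iterate to equal $w^*$, and that $O(d^4)$ suffice for the iterates themselves to reach $w^*$. Under label noise, the iterates then leave $w^*$ and return to it indefinitely. Counting bits only forces order $d$ samples. This leaves two questions. Does straight-through training really need polynomially more samples than parameters? If it does, can the loss be avoided?

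Our first contribution is to show that it does, and to identify the exponents. Under label noise, full-batch (STE) on $N$ samples has on average $\Theta(\sigma d^{3/2}/\sqrt N)$ wrong weights in the long run, so the critical sample size is $d^3$. Without noise, one-pass (STE) with a constant step size needs about $d^{5/2}$ samples. The cause is the same in both cases. The mean surrogate gradient vanishes on every weight that is already correct. A corrected latent weight therefore stays near zero, where fluctuations push it back.

This diagnosis leads to the following update, in which the *margin* $g$ is nondecreasing and $g(0)=0$:
$$
x_{t+1}=x_t-\eta_tG_t(w_t)+\Delta g_t\,w_t,\qquad w_t=\operatorname{sgn}(x_t),\qquad \Delta g_t=g(t+1)-g(t). \tag{mSTE}
$$
It costs one more vector addition per step, and $g\equiv0$ gives (STE). Since $\|w-w_s\|_1=d-w^\top w_s$ on the cube, it is dual averaging with $\ell_1$ penalties of total weight $g(t)$:
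$$
w_t\in\arg\min_{w\in\{\pm1\}^d}\Big\{w^\top\Big(-x_0+\sum_{s<t}\eta_sG_s(w_s)\Big)+\sum_{s<t}\Delta g_s\|w-w_s\|_1\Big\}.
$$

Our second contribution is to show that (mSTE) reaches $w^*$ and stays there. The sample size is optimal without noise, and within a logarithm of linear with noise. Table 1 collects the results.

| Setting | STE, previous | STE, this paper | mSTE, this paper |
|---|---|---|---|
| Full batch, $\sigma=0$ | $O(d^4)$ | $O(d^{5/2})$ | $\Theta(d)$ |
| Full batch, fixed $\sigma>0$ | $O(d^4)$ for repeated visits | $\Theta(d^3)$ for average error $\le1/2$ | $\Theta(d\log d)$ |
| One pass, $\sigma=0$ | none | $\widetilde\Theta(d^{5/2})$ | $\Theta(d)$ |
| One pass, fixed $\sigma>0$ | none | never settles | $O(d\log d)$ |

*Table 1. Sample size for permanent exact recovery, unless stated otherwise. The lower bounds in the second row concern $N\ge C_\sigma d$. The STE entry in the third row is for one neuron, a constant step size and $x_0=0$. The mSTE entry in that row uses increasing steps, and becomes $O(d\sqrt{\log d})$ with a constant step.*

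Section 2 separates the update into a drift and a deviation. Sections 3 and 4 analyze (STE) and (mSTE). Section 5 treats correlated inputs for a linear unit, and Section 6 lists what remains open. All proofs are in the supplement.

**Related works.** Yin et al. (2019) and Long et al. (2023) study this model with infinitely many samples. Li et al. (2017) analyze quantized training for smooth losses. The dual averaging view of (STE) appears in Bai et al. (2019) and Dockhorn et al. (2021). More recent work concerns high-dimensional limits (Ichikawa et al., 2025), algorithmic stability (Ying, 2026), wide networks (Eamaz, 2026), and the limiting behavior of straight-through SGD (arXiv:2612.41547). To our knowledge, the bounds of Jeong et al. (2025) are the best available for exact recovery by (STE) in this model.

Pushing latent weights away from zero is an old idea. Baldassi (2009) added such a reinforcement to the clipped perceptron, which is one-pass (STE) with $m=1$. For binary inputs, his mean-field calculation predicts a solving time of order $d\sqrt{\log d}$ with reinforcement, and no solution on that time scale without it. Theorem 4.2 proves an upper bound of this order for Gaussian inputs, and Theorem 3.2 finds the time that the unreinforced rule takes. Practical remedies for oscillation include those of Helwegen et al. (2019) and Nagel et al. (2022). Outside straight-through training, the clipped Hebb rule learns one binary neuron from order $d\log d$ samples (Golea and Marchand, 1993).

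Penalties centered at past iterates were used by McMahan and Streeter (2010). Chao and Cheng (2019) let the penalty in dual averaging grow faster than a random walk but slower than linearly, in order to recover a sparse support without bias. Theorems 4.3 and 5.1 use this separation of scales. Lemma 2.2 is a version, on the cube, of the restricted approximate invertibility conditions of one-bit compressed sensing (Friedlander et al., 2022; Matsumoto and Mazumdar, 2024). Jeong et al. (2025) also use a condition of this type, together with occupation times of individual coordinates.

**Notations.** We write $1_S$ for the indicator vector of $S\subset\{1,\dots,d\}$, $\mathbf 1$ for the all-ones vector, and $\Gamma_t=\sum_{s<t}\eta_s$. We set $\operatorname{sgn}(0)=1$ and assume $d\ge2$. The positive constants $c,C$ may change from line to line. They depend only on $m$ and on the noise parameters in condition (G) below, and a subscript marks any further dependence.

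## 2. Drift representation

The following condition is in force in Sections 2–4.

**(G)** The entries of $Z\in\mathbb R^{m\times d}$ are independent $\mathcal N(0,1)$. The noise $\xi$ is independent of $Z$ and has mean zero, variance one and sub-Gaussian norm at most a fixed constant. The level $\sigma$ lies in $[0,\bar\sigma]$ for a fixed $\bar\sigma$.

We consider two ways of using the data.

**(F)** Full batch: at every step, $G_t$ is the average of $G$ over the same $N$ independent samples.

**(O)** One pass: $G_t$ uses a single fresh sample, and the step sizes are deterministic.

Multiplying coordinate $j$ of all inputs and weights by $w_j^*$ preserves the input law, so we may take $w^*=\mathbf 1$. Let $S_t=\{j:w_{t,j}\ne w_j^*\}$ be the set of wrong weights, and let $\rho_t=|S_t|/d$. However ties are broken,
$$
j\in S_t\ \Rightarrow\ x_{t,j}\le0,\qquad\qquad j\notin S_t\ \Rightarrow\ x_{t,j}\ge0. \tag{2.1}
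$$
For $w=\mathbf 1-2\cdot1_S$ and one sample, define
$$
\zeta=-G(w^*;Z,y),\qquad e(S)=G(w^*;Z,y)-G(w;Z,y)-1_S .
$$
Thus $-G(w;Z,y)=1_S+\zeta+e(S)$. Also $e(\emptyset)=0$, and $\zeta=0$ when $\sigma=0$.

**Lemma 2.1 (Deviation of one sample).** *The vectors $\zeta$ and $e(S)$ have mean zero. For every unit vector $q$,*
$$
\mathbb E\,e^{\theta q^\top e(S)}\le\exp\big(C\theta^2d\sqrt{|S|/d}\big)\quad\text{if }|\theta|\sqrt d\le c,
$$
$$
\mathbb E\,e^{\theta q^\top\zeta}\le\exp(C\theta^2\sigma^2d)\quad\text{if }|\theta|\sigma\sqrt d\le c .
$$

The variance of $e(S)$ shrinks with the number of wrong weights, and the improved upper bounds below rest on this. In the new notation, (mSTE) reads
$$
x_{t+1}=x_t+\eta_t\{1_{S_t}+\zeta_t+e_t(S_t)\}+\Delta g_t(\mathbf 1-2\cdot1_{S_t}). \tag{2.2}
$$
Under (O), the pairs $(\zeta_t,e_t)$ are i.i.d. Under (F), they equal the sample averages $(\hat\zeta,\hat e)$ at every step, so we need bounds that hold for all $S$ at once.

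**Lemma 2.2 (Uniform deviation).** *Let $N\ge d$ and $\epsilon=\sqrt{d/N}$. There is an event $\Omega$ of probability at least $1-C/d$ on which, for all sets $S,J$ and with $\rho=|S|/d$:*

*(a) $|1_J^\top\hat e(S)|\le C\epsilon\sqrt{|J|}\,\big(\sqrt{|S|}+\sqrt{|J|}\big)$;*

*(b) $\|\hat e(S)\|_1\le Cd(\epsilon\rho^{1/4}+\epsilon^2)$ and $\|\hat e(S)\|_\infty\le C\epsilon\rho^{3/4}\sqrt{d\log d}$;*

*(c) $\|\hat\zeta\|_1\le C\sigma\epsilon d$ and $\|\hat\zeta\|_\infty\le C\sigma\epsilon\sqrt{\log d}$;*

*(d) at least $d/10$ coordinates satisfy $\hat\zeta_j\le-c\sigma\epsilon$, and $\min_j\hat\zeta_j\le-c\sigma\epsilon\sqrt{\log d}$.*

Both lemmas are proved in Section S.1.

## 3. Analysis of STE

### 3.1 Full batch

Let $E_t=\Gamma_t^{-1}\sum_{s<t}\eta_s|S_s|$ be the average number of wrong weights, and let $\bar w_t=\Gamma_t^{-1}\sum_{s<t}\eta_sw_s$ be the averaged iterate.

**Theorem 3.1 (Long-run error).** *Assume (F) with $N\ge d$, and put $\epsilon=\sqrt{d/N}$. On $\Omega$, the following hold for (STE), for every $x_0$ and every bounded positive step sequence with $\Gamma_t\to\infty$.*

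*(a) We have*
$$
d\,(c\sigma\epsilon-C\epsilon^{4/3})\ \le\ \liminf_{t\to\infty}E_t\ \le\ \limsup_{t\to\infty}E_t\ \le\ Cd\,(\sigma\epsilon+\epsilon^{4/3}).
$$

*(b) If $N\ge C(d^{5/2}+\sigma^2d^3)$, then $\limsup_tE_t\le1/2$. Hence $w_t=w^*$ for at least half of the weighted time in the long run, and for all large $t$ if $\sigma=0$.*

*(c) If $N\ge C(d^{3/2}+\sigma^{6/7}d^{11/7})\log d$, then $\operatorname{sgn}(\bar w_t)=w^*$ for all large $t$.*

The proof is in Section S.2. Parts (b) and (c) lower the exponents $4$ and $2$ of Jeong et al. (2025) with no change to the algorithm.

For fixed $\sigma>0$ and $N\ge C_\sigma d$, both sides of (a) have order $\sigma d^{3/2}/\sqrt N$. The term $\sigma^2d^3$ in (b) therefore cannot be reduced by any choice of initializer or of such a step sequence.

### 3.2 One pass

The next result shows that a polynomial loss occurs without any label noise, even if we only ask for a first visit to the teacher. Let $\tau=\inf\{t:w_t=w^*\}$.

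**Theorem 3.2 (Recovery time).** *Assume (O) with $m=1$ and $\sigma=0$. Run (STE) with a constant step size $\eta$ from a fixed $x_0$, and let $w^*$ be uniform on $\{\pm1\}^d$.*

*(a) For every $\eta>0$ and every $x_0$, with probability at least $1-C/d$, more than $cd^2/\log^2d$ nonzero updates occur before $\tau$.*

*(b) If $\|x_0\|_\infty\le\eta d$, then for all $t\ge d$,*
$$
P(\tau\le t)\le\frac Cd+C\Big(\frac{t\log^3d}{d^{5/2}}\Big)^{2/3},\qquad P(\tau\ge t)\le C\Big(\frac{d^{5/2}}t\Big)^{2/3}.
$$

The proof is in Section S.2. It writes the latent weights as independent Gaussian random walks plus two common shifts. An initially wrong weight is wrong again whenever its walk sets a new minimum by a sufficient amount. At update $k$, this happens to order $d/\sqrt k$ weights, so about $d^2$ updates are needed. Near the end, only about one sample in $\sqrt d$ produces an update.

## 4. Analysis of mSTE

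First take a linear margin $g(t)=\lambda\Gamma_t$ with $0<\lambda<1$, and write $\kappa=\min\{\lambda,1-\lambda\}$. By (2.2), a wrong weight has drift $1-\lambda$ and a correct one has drift $\lambda$. Every coordinate now drifts toward the teacher's sign at speed at least $\kappa$.

### 4.1 Full batch

**Theorem 4.1 (Permanent recovery).** *Assume (F) with $N\ge d$. Let $g(t)=\lambda\Gamma_t$, $0<\eta_t\le\bar\eta$ and $\Gamma_t\to\infty$. On $\Omega$, the following hold for every $x_0$.*

*(a) If $N\ge C\kappa^{-2}d(1+\sigma^2\log d)$, then $w_t=w^*$ whenever $\Gamma_t\ge d\max\{\bar\eta,\,4\|x_0\|_\infty/\kappa\}$.*

*(b) If $w_t=w^*$ for all large $t$, then $N\ge c\sigma^2d\log d$.*

The proof is in Section S.3. With $x_0=0$ and a constant step size, $d$ iterations suffice.

**Remark (Optimality).** Let $\sigma=0$. Given the inputs, the $N$ labels take at most $2^{mN}$ joint values. Any estimator therefore recovers a uniform $w^*$ with probability at most $2^{mN-d}$. For fixed $m$, the order $d$ is optimal among all algorithms.

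### 4.2 One pass

The optimal order can be reached without storing or reusing any sample.

**Theorem 4.2 (One-pass recovery).** *Assume (O) with $\sigma=0$, $x_0=0$ and $g(t)=\lambda\Gamma_t$. There is a constant $A$ with $1\le A\le C\kappa^{-2}$ for which the following holds. If*
$$
1\le\eta_t\le1+\Big(\frac{\Gamma_t}{Ad}\Big)^2\quad\text{for all }t, \tag{4.1}
$$
*then with probability at least $1-C_\lambda/d$, we have $w_t=w^*$ whenever $\Gamma_t\ge Ad\sqrt{\log d}$. In particular:*

*(a) the constant step $\eta_t\equiv1$ needs at most $\lceil Ad\sqrt{\log d}\,\rceil$ samples;*

*(b) the largest steps allowed by (4.1) need at most $5Ad$ samples.*

The proof is in Section S.3. Errors become rare so quickly that the total variance of the run is of the same order as that of its first $Ad$ steps. Later steps can thus be enlarged at no cost.

### 4.3 Label noise and the growth of the margin

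On a noisy stream, a latent weight at the teacher follows a random walk. The margin has to outgrow this walk, but it need not be linear. Let $\varsigma^2=\operatorname{Var}(\zeta_1)$ be the variance of one coordinate of $\zeta$, and put $\ell(t)=\varsigma\sqrt{2t\log\log t}$.

**Theorem 4.3 (Threshold for oscillation).** *Assume (O) with $\sigma>0$, $\eta_t\equiv1$ and $0\le\Delta g_t\le1/2$.*

*(a) If $\liminf_t g(t)/\ell(t)>1$, then almost surely $w_t=w^*$ for all large $t$.*

*(b) If $\limsup_t g(t)/\ell(t)<1$, then almost surely $w_t\ne w^*$ infinitely often. This case includes (STE).*

*(c) If $x_0=0$, then with probability at least $1-1/d$, we have $w_t=w^*$ at every $t\ge1$ for which $g(t)\ge C\sqrt{dt\log(d\log 4t)}$.*

The proof is in Section S.3. As an example, let $1/2<\mu<1$, $t_0=C_\mu d\log d$ and $g(t)=\frac12\min\{t,\,t_0^{1-\mu}t^\mu\}$. Part (c) then gives $w_t=w^*$ for all $t\ge t_0$.

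## 5. Correlated inputs

Under (G), the drift of a coordinate depends only on its own sign. When the coordinates interact, a linear margin can lock in wrong weights, whereas a sublinear one does not. We prove this for a linear unit with binary weights.

**(L)** The labels are $y=z^\top w^*+\xi$, where $\mathbb E\|z\|_2^4<\infty$ and $H=\mathbb Ezz^\top$ is positive definite. The noise is independent of $z$, centered, and of finite variance. The gradient is $G(w;z,y)=\frac12(z^\top w-y)z$.

**Theorem 5.1 (Recovery without tuning).** *Assume (L) and (O), and let $\eta_t\equiv1$.*

*(a) Let $g(t)=at^\mu$ with any $a>0$ and $1/2<\mu<1$. For every $x_0$, almost surely $w_t=w^*$ for all large $t$.*

*(b) For every $\lambda>0$, there are an $x_0$ and a model with $d=2$ and $H_{11}=H_{22}=1$ such that, with positive probability, the margin $g(t)=\lambda t$ keeps both weights wrong forever.*

The proof is in Section S.4.

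## 6. Discussion and future works

We have shown that (i) weight oscillation costs straight-through training a polynomial factor in sample size; (ii) a growing margin removes this factor; and (iii) on a noisy stream, the growth needed to stop the oscillation is given by the law of the iterated logarithm.

Several questions about the unmodified algorithm remain. We do not know whether the exponent $5/2$ is tight for noiseless full-batch training, or whether the exponents in Theorem 3.1(c) are tight. The cubic lower bound concerns the long-run average error, so it does not exclude visits to $w^*$ at smaller sample sizes. Theorem 3.2 does not cover rapidly decaying steps or large minibatches.

For (mSTE), the natural next cases are correlated inputs with binary activations, and hidden units that do not share their weights.

---

# SUPPLEMENTARY MATERIAL

A statement with failure probability $C/d$ is trivial for bounded $d$. In proving such statements we assume that $d$ is large.

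We use Bernstein's inequality in the following form. Suppose $Y_1,\dots,Y_n$ are adapted and $\mathbb E[e^{\theta Y_k}\mid\mathcal F_{k-1}]\le e^{\theta^2V_k}$ for $|\theta|\le1/b$, where the $V_k\ge0$ are predictable and $\sum_kV_k\le V$. Then
$$
P\Big(\max_{k\le n}|Y_1+\dots+Y_k|\ge r\Big)\le2\exp\Big(-\min\Big\{\frac{r^2}{4V},\frac r{2b}\Big\}\Big). \tag{B}
$$
This is the maximal inequality for the exponential supermartingale with $|\theta|=\min\{r/(2V),1/b\}$. The sub-Gaussian case is $b=0$.

## S.1 Proofs for Section 2

**Proof of Lemma 2.1.** Put $D_i=\chi(z_i^\top w)-\chi(z_i^\top w^*)$. Then
$$
\frac{G(w)-G(w^*)}{c_\phi\sqrt d}=\sum_{i,l}v_iv_lD_l\,\phi(z_i^\top w)z_i-\sigma\xi\sum_iv_i\{\phi(z_i^\top w)-\phi(z_i^\top w^*)\}z_i . \tag{S.1.1}
$$

**Step 1. The mean.** The last sum and $\zeta$ are centered because $\xi$ is. The terms with $i\ne l$ are centered because $\mathbb ED_l=0$. Since $\mathbb E\chi(z^\top w)z=w/\sqrt{2\pi d}$, we have $\mathbb ED_iz_i=(w-w^*)/\sqrt{2\pi d}$.

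Almost surely, the map $z_i\mapsto-z_i$ preserves $D_iz_i$ and replaces $\chi(z_i^\top w)$ by $1-\chi(z_i^\top w)$. The ReLU surrogate therefore halves this mean. For both surrogates, $\mathbb E\{G(w)-G(w^*)\}=(w-w^*)/2=-1_S$, so $e(S)$ is centered.

**Step 2. The moments.** Let $\rho=|S|/d$. The angle between $w$ and $w^*$ is $2\arcsin\sqrt\rho$, so
$$
p:=P(D_i\ne0)=\tfrac2\pi\arcsin\sqrt\rho\le\sqrt\rho. \tag{S.1.2}
$$
Let $\Pi$ be the projection on a plane containing $w$ and $w^*$. The variable $D_i$ depends only on the direction of $\Pi z_i$. In the bound
$$
|q^\top z_i|\le\|\Pi z_i\|_2+|q^\top(I-\Pi)z_i|,
$$
the right side is sub-Gaussian and independent of that direction. Hence $\mathbb E|D_l|\,|q^\top z_i|^k\le p(C\sqrt k)^k$ for $l=i$. The same holds for $l\ne i$ by independence.

We also have $|\phi(z_i^\top w)-\phi(z_i^\top w^*)|\le|D_i|$. Applying Minkowski's inequality to (S.1.1) and then centering gives
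$$
\mathbb E|q^\top e(S)|^k\le\sqrt\rho\,(Ck\sqrt d)^k,\qquad k\ge2. \tag{S.1.3}
$$
In the same way, $\mathbb E|q^\top\zeta|^k\le(Ck\sigma\sqrt d)^k$. Expanding the exponential and using $k^k\le e^kk!$ proves both bounds. ∎

**Proof of Lemma 2.2.**

**Step 1. Parts (a) and (b).** Let $h(k)=k\log(ed/k)$, which increases on $[1,d]$. At most $e^{2h(k)}$ pairs $(S,J)$ have $\max\{|S|,|J|\}=k$. For each pair with $J\ne\emptyset$, apply (B) and Lemma 2.1 with $q=1_J/\sqrt{|J|}$, at failure probability $2e^{-4h(k)}$. The total failure probability is at most $2d\,e^{-2h(1)}\le1/d$. Outside this event, every pair satisfies
$$
|1_J^\top\hat e(S)|\le C\sqrt{|J|}\,\Big\{\epsilon\rho^{1/4}\sqrt{h(k)}+\epsilon^2\frac{h(k)}{\sqrt d}\Big\}. \tag{S.1.4}
$$

For (a), use $\rho\le k/d$, $\epsilon\le1$, and the boundedness of $a^{1/2}\log(e/a)$ on $(0,1]$. These bound the braces by $C\epsilon\sqrt k$.

For the $\ell_1$ bound in (b), let $J$ be the set of positive coordinates of $\hat e(S)$, then the set of negative ones, and use $h(k)\le d$. For the $\ell_\infty$ bound we may assume $S\ne\emptyset$. Take $|J|=1$, so that $h(k)=\rho d\log(e/\rho)$, and use $\log(e/\rho)\le\log(ed)$ in the first term and $\rho\log(e/\rho)\le C\rho^{3/4}$ in the second.

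**Step 2. Parts (c) and (d).** Assume $\sigma>0$, as otherwise $\hat\zeta=0$. Condition on $(\xi_n,Z_nw^*)_{n\le N}$. The components of the input rows orthogonal to $w^*=\mathbf 1$ remain independent standard Gaussians. We can therefore write
$$
\hat\zeta=\omega(\gamma-\bar\gamma\mathbf 1)+\bar\zeta\,\mathbf 1,\qquad
\omega^2=c_\phi^2\sigma^2\epsilon^2\cdot\frac1N\sum_{n\le N}\xi_n^2\sum_iv_i^2\phi(z_{n,i}^\top w^*)^2,
$$
where $\gamma\sim\mathcal N(0,I_d)$, and $\bar\gamma,\bar\zeta$ are the coordinate averages of $\gamma,\hat\zeta$.

The summands over $n$ have mean $1$ or $1/2$ and bounded variance. Also $\mathbb E\bar\gamma^2=1/d$ and $\mathbb E\bar\zeta^2\le C\sigma^2\epsilon^2/d$. By Chebyshev's inequality, with probability at least $1-C/d$,
$$
c\sigma\epsilon\le\omega\le C\sigma\epsilon\qquad\text{and}\qquad\max_j|\hat\zeta_j/\omega-\gamma_j|\le1/2 .
$$
With probability at least $1-C/d$, a standard Gaussian vector satisfies $\|\gamma\|_1\le d$, $\|\gamma\|_\infty\le2\sqrt{\log d}$, $\min_j\gamma_j\le-\sqrt{\log d}$ and $|\{j:\gamma_j\le-1\}|\ge d/10$. Parts (c) and (d) follow. ∎

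## S.2 Proofs for Section 3

**Proof of Theorem 3.1.** Write $\langle a\rangle_t=\Gamma_t^{-1}\sum_{s<t}\eta_sa_s$. Define
$$
\pi_j(t)=\langle\mathbb 1\{j\in S_\cdot\}\rangle_t,\qquad r_j(t)=\langle|\hat e_j(S_\cdot)|\rangle_t,\qquad\bar\rho_t=E_t/d=\frac1d\sum_j\pi_j(t).
$$
By (2.2), for every $u$,
$$
x_{u,j}=x_{0,j}+\sum_{s<u}\eta_s\mathbb 1\{j\in S_s\}+\Gamma_u\hat\zeta_j+\sum_{s<u}\eta_s\hat e_j(S_s). \tag{S.2.1}
$$

**Step 1. Occupation times.** We claim that, as $t\to\infty$,
$$
\min\{-\hat\zeta_j,1\}-r_j(t)-o(1)\ \le\ \pi_j(t)\ \le\ |\hat\zeta_j|+r_j(t)+o(1). \tag{S.2.2}
$$
For the upper bound, let $u<t$ be the last time with $j\in S_u$. If there is none, $\pi_j(t)=0$. Otherwise $x_{u,j}\le0$, and (S.2.1) gives
$$
\Gamma_t\pi_j(t)\le\eta_u+|x_{0,j}|+\Gamma_t\{|\hat\zeta_j|+r_j(t)\}.
$$
For the lower bound, let $u<t$ be the last time with $j\notin S_u$. If there is none, $\pi_j(t)=1$. Otherwise $x_{u,j}\ge0$, and $j\in S_s$ for $u<s<t$. Hence
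$$
\Gamma_t\pi_j(t)\ge-\Gamma_u\hat\zeta_j-\Gamma_tr_j(t)-|x_{0,j}|+(\Gamma_t-\Gamma_u-\eta_u).
$$
Dividing both inequalities by $\Gamma_t$ proves (S.2.2).

**Step 2. Parts (a) and (b).** Lemma 2.2(b), Jensen's inequality and Young's inequality give
$$
\frac1d\sum_jr_j(t)\le C(\epsilon\bar\rho_t^{1/4}+\epsilon^2)\le\frac{\bar\rho_t}2+C\epsilon^{4/3}.
$$
Sum the upper bound in (S.2.2) over all $j$ and use Lemma 2.2(c). This yields $\bar\rho_t/2\le C(\sigma\epsilon+\epsilon^{4/3})+o(1)$.

Sum the lower bound over the $d/10$ coordinates in Lemma 2.2(d), and recall that $\sigma\epsilon\le\bar\sigma$. This yields $3\bar\rho_t/2\ge c\sigma\epsilon-C\epsilon^{4/3}-o(1)$, which proves (a).

Part (b) follows from (a) and $\mathbb 1\{w_s\ne w^*\}\le|S_s|$. When $\sigma=0$ the gradient vanishes at $w^*$, so the first visit is permanent.

**Step 3. Part (c).** By (S.2.2), the $\ell_\infty$ bounds of Lemma 2.2, Jensen's inequality and (a),
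$$
\limsup_t\max_j\pi_j(t)\le C\sigma\epsilon\sqrt{\log d}+C\big(\sigma^{3/4}\epsilon^{7/4}+\epsilon^2\big)\sqrt{d\log d}.
$$
Under the stated condition on $N$, the right side is below $1/2$. Since $\bar w_{t,j}=1-2\pi_j(t)$, the claim follows. ∎

**Proof of Theorem 3.2.** Condition on $w^*$ and normalize it to $\mathbf 1$ as in Section 2. The size of $S_0$ is binomial, so $d/3\le|S_0|\le2d/3$ outside an event of probability $2e^{-cd}$. We assume this from now on.

In Steps 1–4, the index $k$ counts nonzero updates. Let $X_k$ be the latent vector after $k$ of them, divided by $\eta c_\phi\sqrt d$. Let $S_k$ be its set of wrong weights, and let $n_k=|S_k|$. For a large constant $C_0\ge16$, put
$$
n_*=C_0\log d,\qquad\nu=\min\{k:\ n_k<n_*\ \text{ or }\ n_k>0.9d\}\ge1 .
$$

**Step 1. Representation by independent walks.** For either surrogate, the symmetry $z\mapsto-z$ shows that $X_{k+1}-X_k$ is a standard Gaussian vector $z$ conditioned on $z^\top w^*>0>z^\top w$, where $w$ is the current weight vector. For $k<\nu$, set
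$$
a=\frac{1_{S_k}^\top z}{\sqrt{n_k}},\qquad b=\frac{1_{S_k^c}^\top z}{\sqrt{d-n_k}} .
$$
The condition reads $\sqrt{d-n_k}\,|b|<\sqrt{n_k}\,a$. Under it, $a>0$, the law of $b$ is symmetric, and $a^2+b^2$ is chi-squared with two degrees of freedom. The component of $z$ orthogonal to $1_{S_k}$ and $1_{S_k^c}$ is unaffected.

We may thus build the chain from i.i.d. vectors $\gamma_k\sim\mathcal N(0,I_d)$, each independent of the past, and from pairs $(a_k,b_k)$ drawn from the conditional law above independently of $\gamma_k$. For $k<\nu$,
$$
X_{k+1}=X_k+\gamma_k+\alpha_k1_{S_k}+\beta_k1_{S_k^c}, \tag{S.2.3}
$$
where
$$
\alpha_k=\frac{a_k}{\sqrt{n_k}}-\frac{1_{S_k}^\top\gamma_k}{n_k},\qquad
\beta_k=\frac{b_k}{\sqrt{d-n_k}}-\frac{1_{S_k^c}^\top\gamma_k}{d-n_k}.
$$
Set $\alpha_k=\beta_k=0$ for $k\ge\nu$.

**Step 2. The common shifts are small.** Given the past, $\beta_k$ is centered and sub-Gaussian with variance proxy $C/d$. The variable $\alpha_k$ has conditional mean in $[0,C/\sqrt{n_*}]$ and variance proxy $C/n_*$.

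Put $\delta=C\sqrt{(\log d)/d}$. If $C_0$ is large, (B) and a union bound show that the following hold with probability at least $1-C/d$, for all $0\le u<T\le d^2$ and all $j$:
$$
\alpha_u\le1,\qquad\Big|\sum_{u<k<T}\beta_k\Big|\le\delta\sqrt{T-u}, \tag{S.2.4}
$$
$$
\sum_{k<T}\big(\alpha_k\mathbb 1\{j\in S_k\}+\beta_k\mathbb 1\{j\notin S_k\}\big)\ge-\sqrt T/10. \tag{S.2.5}
$$

**Step 3. Many walks set a record.** Fix $1\le T\le d^2$. The reversed sums $W_{r,j}=-\sum_{k=T-r}^{T-1}\gamma_{k,j}$, $1\le r\le T$, form independent Gaussian random walks for $j=1,\dots,d$. Define
$$
\mathcal R_{j,T}=\{W_{r,j}>1+\delta\sqrt r\ \text{ for all }1\le r\le T\}.
$$
We claim that $P(\mathcal R_{j,T})\ge c_1/\sqrt T$ for an absolute constant $c_1\in(0,1)$.

Since $\delta\le1$, it suffices that $W_{1,j}>2$ and that $W_{r,j}-W_{1,j}>\delta(\sqrt r-1)$ for $2\le r\le T$. These two events are independent, and the first has constant probability.

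Let $\mathcal A\subset\mathbb R^{T-1}$ be the set of sequences whose partial sums are all positive, and let $Y\sim\mathcal N(0,I_{T-1})$. By Sparre Andersen's theorem (Feller, 1971, Section XII.7), a random walk with symmetric continuous increments stays positive for $k$ steps with probability $4^{-k}\binom{2k}k$. Hence $P(Y\in\mathcal A)\ge1/(2\sqrt T)$.

The second event has probability $P(Y-\psi\in\mathcal A)$, where $\psi$ has entries $\delta(\sqrt r-\sqrt{r-1})$, $2\le r\le T$. Here $\|\psi\|_2^2\le\delta^2\log(eT)\le C(\log^2d)/d\le1$. A change of measure gives
$$
P(Y-\psi\in\mathcal A)=\mathbb E\,\mathbb 1_{\mathcal A}(Y)\,e^{-\psi^\top Y-\|\psi\|_2^2/2}
\ge e^{-3/2}\Big\{\frac1{2\sqrt T}-P(\psi^\top Y>1)\Big\}.
$$
The last probability is at most $\exp(-cd/\log^2d)\le1/(4\sqrt T)$. This proves the claim.

Let $K=\lfloor(c_1d/(6n_*))^2\rfloor\le d^2$. For $T\le K$, the number of $j\in S_0$ for which $\mathcal R_{j,T}$ occurs is binomial with mean at least $2n_*$. By Chernoff's bound, it is below $n_*$ with probability at most $e^{-n_*/4}\le d^{-4}$.

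Similarly, $P(\sum_{k<T}\gamma_{k,j}>\sqrt T/10)>0.45$. So at least $d/10$ indices $j\notin S_0$ have this property, except with probability $e^{-cd}$. A union bound makes both counts valid for all $T\le K$, with probability at least $1-C/d$.

**Step 4. Part (a).** Work on the events of Steps 2 and 3. Suppose that $\nu\le K$, and put $T=\nu$.

Take $j\in S_0$ for which $\mathcal R_{j,T}$ occurs, and let $u<T$ be the last index with $j\in S_u$. By (2.1), (S.2.3) and (S.2.4),
$$
X_{T,j}=X_{u,j}-W_{T-u,j}+\alpha_u+\sum_{u<k<T}\beta_k<0 .
$$
Thus $j\in S_T$, and so $n_T\ge n_*$.

Next take $j\notin S_0$ with $\sum_{k<T}\gamma_{k,j}>\sqrt T/10$. Then $X_{T,j}>0$ by (2.1), (S.2.3) and (S.2.5), and so $n_T\le0.9d$.

These two bounds contradict the definition of $\nu$. Hence $\nu>K$, and the first $K$ updates do not reach $w^*$.

**Step 5. Part (b).** We return to sample time and rescale so that $\eta=1$. Let $L_{t,j}=|\{s<t:j\in S_s\}|$ and $M_t=\sum_{s<t}e_s(S_s)$, so that $x_t=x_0+L_t+M_t$. Applying (2.1) at the last time that $j$ is wrong gives
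$$
L_{t,j}\le1+d+\max_{s\le t}|M_{s,j}| .
$$
Put $R_t=\sum_{s<t}\mathbb E\rho_s$ and $Q_t=\sum_{s<t}\mathbb E\sqrt{\rho_s}$. By the Cauchy–Schwarz inequality, $Q_t\le\sqrt{tR_t}$. Averaging over $j$, and using Doob's inequality with (S.1.3), we get
$$
R_t\le2d+C\sqrt{dQ_t}\le2d+Cd^{1/2}t^{1/4}R_t^{1/4}.
$$
For $t\ge d$, it follows that $R_t\le Cd^{2/3}t^{1/3}$ and $Q_t\le Cd^{1/3}t^{2/3}$.

On $\{\tau\ge t\}$ we have $\rho_s\ge1/d$ for all $s<t$. Hence $P(\tau\ge t)\le dR_t/t$, which is the second bound. By (S.1.2), the expected number of nonzero updates before $t$ is at most $Q_t$. Step 4 and Markov's inequality give $P(\tau\le t)\le C/d+Q_t/K$, which is the first. ∎

## S.3 Proofs for Section 4

For the linear margin, (2.2) implies the coordinatewise bound
$$
x_t\ \ge\ x_0+\kappa\Gamma_t\mathbf 1+\sum_{s<t}\eta_s\{\zeta_s+e_s(S_s)\}. \tag{S.3.1}
$$

**Proof of Theorem 4.1.** (a) The condition on $N$ ensures that $\|\hat\zeta\|_\infty\le\kappa/4$, and that the factor $C\epsilon$ in Lemma 2.2(a) is at most $\kappa/8$.

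Let $B=\max\{\bar\eta,4\|x_0\|_\infty/\kappa\}$, and let $t_1$ be the first time with $\Gamma_{t_1}\ge B$. Then $\Gamma_{t_1}\le2B$. Put $U_t=\sum_{s<t}\eta_s\sqrt{|S_s|}$.

For $t\ge t_1$, sum (S.3.1) over $j\in S_t$. By (2.1) and Lemma 2.2(a),
$$
\frac\kappa2\Gamma_t|S_t|\le\sum_{s<t}\eta_s\,|1_{S_t}^\top\hat e(S_s)|\le\frac\kappa8\sqrt{|S_t|}\,\Big(U_t+\Gamma_t\sqrt{|S_t|}\Big).
$$
Thus $\sqrt{|S_t|}\le U_t/(3\Gamma_t)$. Since $\eta_t/\Gamma_t\le1$ and $1+r/3\le\sqrt{1+r}$ on $[0,1]$,
$$
U_{t+1}\le U_t\Big(1+\frac{\eta_t}{3\Gamma_t}\Big)\le U_t\sqrt{\Gamma_{t+1}/\Gamma_t}.
$$
Starting from $U_{t_1}\le\sqrt d\,\Gamma_{t_1}$, we obtain $U_t\le\sqrt{2dB\Gamma_t}$. Therefore $|S_t|\le2dB/(9\Gamma_t)$, which is below one when $\Gamma_t\ge dB$.

(b) While $w_t=w^*$, coordinate $j$ moves by $\eta_t(\lambda+\hat\zeta_j)$ at each step. It can stay nonnegative forever only if $\hat\zeta_j\ge-\lambda>-1$. Lemma 2.2(d) then gives $c\sigma\epsilon\sqrt{\log d}\le1$. ∎

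**Proof of Theorem 4.2.** Put $a_t=\Gamma_t/(Ad)$, and let $t_*$ be the first time with $a_t\ge\sqrt{\log d}$. The constants $c,C$ in this proof do not depend on $A$.

For $s<t_*$, condition (4.1) gives $a_{s+1}-a_s\le(1+\log d)/d\le1$. Since $1+(a+1)^2\le3(1+a^2)$,
$$
\sum_{s<t_*}\frac{\eta_s}{1+a_s^2}=Ad\sum_{s<t_*}\frac{a_{s+1}-a_s}{1+a_s^2}\le3Ad\int_0^\infty\frac{da}{1+a^2}\le5Ad. \tag{S.3.2}
$$
For the largest admissible steps, the left side equals $t_*$. So (a) and (b) follow from the main claim.

At $w^*$ the gradient vanishes and the margin preserves every sign. It therefore suffices to prove that $S_{t_*}=\emptyset$ with the stated probability.

**Step 1. The variance before a stopping time.** For $t\le t_*$ with $a_t\ge1$, let $k_t=\lceil d\,a_t^{-8}\rceil$. Because $a_t\le1+\sqrt{\log d}$ and $d$ is large, we have $\sqrt d\le k_t\le2d\,a_t^{-8}$. Let $\nu$ be the first such $t$ with $|S_t|\ge k_t$, and let $\nu=\infty$ if there is none.

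For $s<\nu\wedge t_*$ we have $\sqrt{\rho_s}\le\min\{1,a_s^{-4}\}\le4(1+a_s^2)^{-2}$. By (4.1) and (S.3.2),
$$
\sum_{s<\nu\wedge t_*}\eta_s^2\sqrt{\rho_s}\le20Ad. \tag{S.3.3}
$$

**Step 2. A fixed set of weights is unlikely to be wrong.** Fix $t\le t_*$ with $a_t\ge1$, and a set $J$ of size $k$ with $1\le k\le k_t$. If $\nu\ge t$ and $J\subset S_t$, then (2.1) and (S.3.1) give
$$
\sum_{s<t\wedge\nu}\eta_s\,\frac{1_J^\top e_s(S_s)}{\sqrt k}\le-\kappa Ad\,a_t\sqrt k .
$$
By Lemma 2.1 and (S.3.3), inequality (B) applies with $V=CAd^2$ and $b=C\sqrt d\,a_t^2$. Since $\sqrt{kd}\ge k\,a_t^4/\sqrt2$,
$$
P(\nu\ge t,\ J\subset S_t)\le2\exp\Big(-c\min\Big\{\kappa^2Ak\,a_t^2,\ \frac{\kappa A\sqrt{kd}}{a_t}\Big\}\Big)\le2\exp(-c\kappa^2Ak\,a_t^2).
$$
Choose $A=C\kappa^{-2}\ge1$ so that the right side is at most $2\exp(-6k\,a_t^2)$.

**Step 3. Union bounds.** The number of sets of size $k_t$ is at most $(e\,a_t^8)^{k_t}\le\exp(5k_ta_t^2)$. Hence $P(\nu=t)\le2e^{-k_t}\le2e^{-\sqrt d}$.

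Taking $k=1$ at time $t_*$ gives $P(\nu\ge t_*,\,S_{t_*}\ne\emptyset)\le2d^{-5}$. Finally $t_*\le Ad\sqrt{\log d}+1$, so the total failure probability is at most $C_\lambda/d$. ∎

**Proof of Theorem 4.3.** Let $Y_{t,j}=\sum_{s<t}\zeta_{s,j}$ and $M_{t,j}=\sum_{s<t}e_{s,j}(S_s)$. The first is a random walk with step variance $\varsigma^2$, and the second is a martingale.

In (2.2), a correct weight has drift $\Delta g_s\ge0$, and a wrong weight has drift $1-\Delta g_s\ge1/2\ge\Delta g_s$. With $L_{t,j}=|\{s<t:j\in S_s\}|$, this gives
$$
x_{t,j}\ge x_{0,j}+\max\{g(t),\,L_{t,j}/2\}+Y_{t,j}+M_{t,j}. \tag{S.3.4}
$$

(a) We use the martingale strong law: a square-integrable martingale with predictable variation $V_t$ is almost surely $O(1+V_t^{2/3})$. The conditional variances here are bounded, so $Y_{t,j}+M_{t,j}=O(t^{2/3})$. Applying (S.3.4) at the last time before $t$ at which $j$ is wrong shows that $L_{t,j}=O(t^{2/3})$.

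Thus $S_s\ne\emptyset$ for only $O(t^{2/3})$ times $s<t$. Since $e_s(\emptyset)=0$, the predictable variation of $M_{t,j}$ is $O(t^{2/3})$. The strong law now gives $M_{t,j}=O(t^{4/9})=o(\ell(t))$.

By the Hartman–Wintner law of the iterated logarithm, $\liminf_tY_{t,j}/\ell(t)=-1$ almost surely. Then (S.3.4) shows that $x_{t,j}\to+\infty$ for every $j$.

(b) On the event that $w_t=w^*$ for all large $t$, equation (2.2) gives $x_{t,1}=g(t)+Y_{t,1}+O(1)$. By the same law, the right side almost surely has lower limit $-\infty$. This contradicts (2.1), so the event has probability zero.

(c) By Lemma 2.1 and the Cauchy–Schwarz inequality, the increments of $Y_{t,j}+M_{t,j}$ satisfy the hypothesis of (B) with $V_k=Cd$ and $b=C\sqrt d$. Apply (B) up to time $2^i$ for each $i\ge0$ and each $j$, at failure probability $1/\{2d^2(i+1)^2\}$.

Write $\Lambda_t=\log(d\log4t)$. With probability at least $1-1/d$,
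$$
|Y_{t,j}+M_{t,j}|\le C_1\big(\sqrt{dt\Lambda_t}+\sqrt d\,\Lambda_t\big)\qquad\text{for all }t\ge1\text{ and all }j,
$$
where $C_1\ge1$ is a constant. Suppose $g(t)\ge3C_1\sqrt{dt\Lambda_t}$. Since $g(t)\le t/2$, we have $t\ge\Lambda_t$, so the right side is at most $2g(t)/3$. By (S.3.4), every $x_{t,j}$ is positive. ∎

## S.4 Proofs for Section 5

**Proof of Theorem 5.1.** Changing the signs of coordinates preserves (L), so we again take $w^*=\mathbf 1$. Then $-\mathbb EG(w)=H1_S$. With $L_t=\sum_{s<t}1_{S_s}$,
$$
x_t=x_0+g(t)\mathbf 1+HL_t-2\sum_{s<t}\Delta g_s1_{S_s}+M_t,
$$
where $M_t$ is a martingale whose increments have bounded conditional variance.

(a) Since $\mu>1/2$, the martingale convergence theorem and Kronecker's lemma give $M_t=o(t^\mu)$ almost surely. Hence
$$
B=\sup_{t,j}\max\{0,\,-x_{0,j}-g(t)-M_{t,j}\}<\infty .
$$
The increments of $g$ decrease, so $\sum_{s<t}\Delta g_s\mathbb 1\{j\in S_s\}\le g(L_{t,j})$. By (2.1), every $j\in S_s$ therefore satisfies $(HL_s)_j\le B+2g(L_{s,j})$.

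Put $n_t=\|L_t\|_1=\sum_{s<t}|S_s|$. For $s<t$,
$$
L_{s+1}^\top HL_{s+1}-L_s^\top HL_s=2\cdot1_{S_s}^\top HL_s+1_{S_s}^\top H1_{S_s}\le|S_s|\,\{2B+4g(n_t)+\|H\|_2\}.
$$
Sum over $s<t$ and use $L_t^\top HL_t\ge\lambda_{\min}(H)\,n_t^2/d$. This gives
$$
\frac{\lambda_{\min}(H)}d\,n_t\le2B+\|H\|_2+4a\,n_t^\mu .
$$
Since $\mu<1$, the sequence $n_t$ is bounded. Thus $S_t=\emptyset$ for all large $t$.

(b) Take $w^*=(1,1)$ and Gaussian inputs with unit variances and correlation $-r$, where $\max\{0,1-\lambda\}<r<1$. While $w_t=(-1,-1)$, the latent vector follows a random walk whose coordinates both have drift $1-r-\lambda<0$. By the strong law of large numbers, each coordinate of this walk has an almost surely finite supremum. If both entries of $x_0$ are sufficiently negative, then with positive probability neither coordinate ever reaches zero. ∎
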